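# Sharp Competitive Ratios for Investment under Real-time Decision-changing Imitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retail investors often copy the rate at which an expert buys and sells. Wang and Zhao solved the resulting investment problem under exponential utility, assuming that the expert's whole path is known in advance. In this work, we determine how far this assumption can be removed. We let the expert follow an arbitrary deterministic, continuously differentiable path that is revealed in real time. We compare the retail investor's certainty-equivalent loss with that of the best deterministic decision made with full foresight, in the worst case and up to an additive constant. When the initial holding is fixed at Merton's value and the terminal holding is free, the infimum of the achievable ratios is exactly $2$ for open-loop rules. For general adapted rules it is exactly $p^*\approx1.68$, the critical parameter of an explicit nonlinear recursion. Both values hold for every nonnegative interest rate and every positive imitation coefficient. In the other three cases of the boundary conditions, no finite ratio is achievable. We also show that, to leading order for large losses, foresight and wealth feedback together can reduce the deterministic loss by at most one quarter, and that this fraction is sharp.

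**Index Terms:** Competitive ratio, decision-changing imitation, lower bound, optimal investment, wealth feedback.

## I. Introduction

Social trading platforms let retail investors watch experienced investors trade. Typically they show a stream of purchases and sales, and they do not show what the expert will do next. A follower must therefore decide how much of each trade to copy before learning whether it will be extended or reversed.

The classical model of dynamic investment is due to Merton [1]. Wang and Zhao added a penalty on the distance between the holdings of a follower and an expert [2], and later studied mutual influence [3] and regulation [4]. In [5], they introduced *decision-changing imitation*, which penalizes the distance between the two investors' decision-changing rates. They identified four cases of the boundary conditions and solved two of them by the variational method.

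However, the solution in [5] takes the expert's entire path as prior knowledge. This is harmless for the constant-parameter Merton expert considered there, whose initial rate determines all later rates. If the expert's assessment of the excess return varies over time, the path can be arbitrary, and the variational solution depends on trades that have not yet occurred.

Comparison with a clairvoyant decision maker is the subject of competitive control. Goel and Hassibi [6] and Sabag, Lale and Hassibi [7] found controllers with the optimal competitive ratio for linear systems with quadratic costs. Their methods do not cover the objective in [5], which is exponential in the accumulated risk. Guarantees for online problems with convex objectives, such as [8], depend on growth parameters that are unbounded for an exponential. Moreover, the investor can react to realized returns. This does not help in liquidation under exponential utility, where trading costs are inside the utility [9], but it does help under other risk criteria [10].

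In this work, we find the exact cost of imitating in real time. Let $\ell$ be the loss of the best deterministic decision with prior knowledge. When only the initial holding is fixed, our results give the following leading-order losses for large $\ell$.

| | Open-loop | With wealth feedback |
|---|---|---|
| Expert's path known | $\ell$, by definition | at least $\frac34\ell$, with equality for some experts |
| Real time, worst case | $2\ell$ | $p^*\ell$, where $1.679\le p^*\le1.680$ |

The last entry is an infimum over rules, and its lower bound covers all adapted rules, including randomized ones. To our knowledge, no competitive bound was previously known for this model.

Three ideas in the proofs are borrowed. The basic energy inequality is of the type used in $H^\infty$ filtering [11]. Letting a threshold grow with the hindsight optimum is the doubling principle of online algorithms [12]. Bounding an exponential moment by a change of drift is the elementary half of the variational formula in [13].

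Section II formulates the problem. Section III identifies the only workable boundary case and constructs two rules. Section IV gives the matching lower bounds. Section V evaluates $p^*$, and Section VI concludes. All proofs are in the Appendix.

## II. Problem Formulation

Following [5], we consider a retail investor $A_1$ and a leading expert $A_2$ on $\mathcal T=[0,T]$. The interest rate is $r\ge0$. The risky asset has excess return rate $v>0$ and volatility $\sigma>0$, and we write $\lambda=v/\sigma$. Let $W$ be a Brownian motion in a filtration satisfying the usual conditions, which may also carry private randomization. If $A_1$ holds the amount $P_1(t)$ in the risky asset, the wealth satisfies

$$
dX_1=(rX_1+vP_1)\,dt+\sigma P_1\,dW,\qquad X_1(0)=x. \tag{1}
$$

A decision $P_1$ is *admissible* if it is adapted, has $\mathcal C^1$ paths, and satisfies $\mathbb E[P_1(0)^2+\int_0^T\dot P_1^2dt]<\infty$. The expert's decision is any deterministic $P_2\in\mathcal C^1(\mathcal T)$. With risk aversion $\alpha>0$ and imitation coefficient $\theta>0$, the objective is

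$$
J(P_1)=-\frac1\alpha\mathbb E\,e^{-\alpha X_1(T)}-\frac\theta2\,\mathbb E\int_0^T(\dot P_1-\dot P_2)^2dt. \tag{2}
$$

### A. Investment Problem with Prior Knowledge

Without imitation, the optimum is the *rational decision* $\bar P_1$, with value $-\eta_0/\alpha$, where

$$
\bar P_1(t)=\frac{v}{\alpha\sigma^2}e^{r(t-T)},\qquad \eta_0=\exp\Big(-\alpha xe^{rT}-\frac{\lambda^2T}{2}\Big).
$$

We define the *loss* $\mathcal L$ of a decision by

$$
J(P_1)=-\frac{\eta_0}{\alpha}e^{\mathcal L}. \tag{3}
$$

A Merton investor who gives up $e^{-rT}\mathcal L/\alpha$ of initial wealth obtains the same value. Ratios of losses are therefore ratios of amounts of money.

To simplify the notation, let $m=\sqrt{\alpha\theta/(2\eta_0)}$ and $\kappa(t)=\sigma e^{r(T-t)}\sqrt{\alpha\eta_0/\theta}$. The function $\kappa$ is nonincreasing. Put

$$
g(t)=m\int_0^t(\dot P_2-\dot{\bar P}_1)\,ds,\qquad q=m(P_1-\bar P_1),\qquad h=g-q.
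$$

We identify the expert with $g$, which can be any $\mathcal C^1$ function with $g(0)=0$, and the decision with $h$. With $B(t)=W(t)+\lambda t$, define

$$
V_h(t)=\int_0^t\kappa^2(g-h)^2ds,\qquad D_h(t)=\int_0^t\dot h^2ds,\qquad y(t)=-\sqrt2\int_0^t\kappa q\,dB. \tag{4}
$$

We call $V_h$ the *risk* and $D_h$ the *disparity*, and omit the subscript for the decision under study. If $\bar X_1$ is the wealth under the rational decision, then (1) gives $y(t)=\alpha e^{r(T-t)}[\bar X_1(t)-X_1(t)]$. Thus $y$ is the investor's scaled shortfall.

Let $\Xi(t)=e^{-\lambda B(t)+\lambda^2t/2}$ and $d\mathbb Q=\Xi(T)\,d\mathbb P$, so that $B$ is a $\mathbb Q$-Brownian motion. Because $e^{-\alpha\bar X_1(T)}=\eta_0\Xi(T)$, we have

$$
e^{\mathcal L}=\mathbb E_{\mathbb Q}\,e^{y(T)}+\mathbb E\,D(T). \tag{5}
$$

Admissibility gives $\mathbb E_{\mathbb Q}\sqrt{V(T)}<\infty$. Hence $y$ is a $\mathbb Q$-martingale and $\mathcal L\ge0$. For a deterministic decision, (5) equals $e^{V(T)}+D(T)$.

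We number the boundary conditions as in [5], and take each fixed value to be the rational decision:

- Case 1: $q(0)=q(T)=0$.
- Case 2: both ends are free.
- Case 3: $q(0)=0$ and the terminal end is free.
- Case 4: $q(T)=0$ and the initial end is free.

The derivative condition that [5] obtains at a free end is an optimality condition, so we do not impose it as a constraint. In each case, the benchmark $\ell$ is given by the following problem, to which the variational method of [5] applies.

**Problem 1.** Find $\ell=\ln\inf_f\,[e^{V_f(T)}+D_f(T)]$ over deterministic decisions $f$ satisfying the boundary conditions.

### B. Real-time Investment Problem

A *real-time rule* assigns to every expert an admissible decision satisfying the boundary conditions. Whenever two experts' rates agree on $[0,t]$, the two decisions must agree on $[0,t]$ almost surely. A rule is *open-loop* if all its decisions are deterministic. It is *$p$-competitive* if there is a constant $b$ such that

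$$
\mathcal L\le p\,\ell+b\quad\text{for every expert}. \tag{6}
$$

The constant $b$ may depend on the rule and on all model parameters.

**Problem 2.** Find the infimum of the numbers $p$ for which a $p$-competitive real-time rule exists, both among open-loop rules and among all rules.

## III. Solution to the Real-time Investment Problem

### A. The Four Cases of the Boundary Conditions

**Theorem 1.** *In each of Cases 1, 2 and 4, for every real-time rule there is a sequence of experts along which $\ell$ stays bounded and $\mathcal L\to\infty$.*

With a free initial holding, foresight allows the investor to offset a large early trade at no cost. With both holdings fixed, it allows the correction for a late trade to be spread over the whole period. A real-time rule can do neither.

Only Case 3 remains, and we assume it from now on unless stated otherwise. Our rules start at $P_1(0)=\bar P_1(0)$ and have the form

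$$
\dot P_1=\dot P_2-\kappa\sqrt K\,(P_1-\bar P_1),\qquad\text{that is,}\qquad \dot h=\kappa\sqrt K\,q, \tag{7}
$$

where the *gain* $K$ is positive, continuous and nondecreasing. The investor copies each trade and reverts toward the rational decision.

### B. An Open-loop Rule

**Theorem 2.** *In Case 3, the open-loop real-time rule (7) with $K(t)=e^{V(t)}$ satisfies, for every expert,*

$$
\mathcal L\le\min\{\,2\ell+\ln(1+\ell)+6,\ \ 2(e^\ell-1)\,\}.
$$

*If a number $L\ge\ell$ is given in advance, the constant gain $K=e^L$ gives $\mathcal L\le L+\ln(1+L)$.*

The integral constant $\eta$ of [5] equals $\eta_0e^{V(T)}$ at the optimum. The first rule uses its running version $\eta_0e^{V(t)}$, and needs no fixed-point iteration. The second statement shows that, to leading order, knowing the single number $\ell$ is enough to match the benchmark.

### C. A Wealth-feedback Rule

For $p>1$, set $a_1=\delta_1=1$ and define

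$$
\delta_{j+1}=p\,\delta_j-\frac1{a_j},\qquad a_{j+1}=a_j+\delta_{j+1}, \tag{8}
$$

stopping at the first nonpositive $\delta_j$, if there is one. The *critical ratio* is

$$
p^*=\inf\{p>1:\ \delta_j>0\text{ for all }j\}.
$$

For $p>p^*$, Lemma 3 in the Appendix gives an integer $N$ with $(p-1)a_N\delta_N\ge1$.

Let $\ell(t)=\ln\inf_{f(0)=0}[e^{V_f(t)}+D_f(t)]$ be the hindsight loss up to time $t$. It depends only on the trades already observed, and $\ell(T)=\ell$. Let $Y(t)=\max_{s\le t}y(s)$ be the worst shortfall so far. We choose the gain

$$
\ln K(t)=\max\Big\{p\,\ell(t),\ \max_{1\le j<N}\frac{Y(t)+p\,a_j\,\ell(t)}{a_{j+1}}\Big\}, \tag{9}
$$

where the inner maximum is omitted if $N=1$.

**Theorem 3.** *In Case 3, for every $p>p^*$, equations (7) and (9) define a real-time rule such that, for every expert,*

$$
\mathcal L\le p\,\ell+C\sqrt{1+\ell}.
$$

*The constant $C$ depends only on $p$ and $\lambda\sqrt T$.*

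The rule returns to the rational decision faster after imitation has lost money. Such outcomes carry a large weight in the expected utility. The disparity is outside the utility, so a fast correction on these outcomes is charged only in proportion to their probability.

## IV. Asymptotic Optimality of the Rules

### A. Lower Bounds without Prior Knowledge

**Theorem 4.** *Fix any model parameters as in Section II, and consider Case 3.*

1. *No open-loop real-time rule is $p$-competitive with $p<2$.*
2. *No real-time rule is $p$-competitive with $p<p^*$.*

*Together with Theorems 2 and 3, the two answers to Problem 2 are therefore exactly $2$ and $p^*$.*

In the proof, the expert trades in finitely many oscillating bursts of increasing size and speed. Each burst is slightly too fast to offset within the loss that would be allowed if the expert stopped there. In hindsight, all bursts except the last are cheap to offset.

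These experts are worst cases, with frequencies exponential in $\ell$. The theorem does not assert the same ratios for slowly varying experts.

### B. Lower Bound with Prior Knowledge

Since wealth feedback helps in real time, we next ask how much it can improve on Problem 1 itself. Let $\bar\Phi$ be the standard normal tail function.

**Theorem 5.** *In each of Cases 1–4, for every expert and every admissible decision satisfying the boundary conditions, we have*

$$
\mathcal L\ge\tfrac34\,\ell-C\sqrt{1+\ell},
$$

*where $C$ depends only on $\lambda\sqrt T$. More precisely, if $L=\ell-\ln2>0$, then*

$$
e^{\mathcal L}\ge e^{L}\,\bar\Phi\big(\sqrt{L/2}+\lambda\sqrt T\big). \tag{10}
$$

*In Case 3, for any fixed model parameters, there are experts and admissible decisions with $\ell\to\infty$ and $\mathcal L=\frac34\ell+O(\sqrt\ell)$.*

Suppose that $\ell$ in (6) is replaced by the infimum of the loss over all admissible decisions with prior knowledge. By Theorems 3–5, the best ratio over all real-time rules in Case 3 then lies in $[p^*,\frac43p^*]$. We do not determine its exact value.

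## V. Numerical Evaluation of the Critical Ratio

Recursion (8) involves only rational arithmetic when $p$ is rational. The table gives its values rounded to four decimals.

| $j$ | $\delta_j$ for $p=1.679$ | $\delta_j$ for $p=1.680$ |
|---|---|---|
| 2 | 0.6790 | 0.6800 |
| 3 | 0.5444 | 0.5472 |
| 4 | 0.4644 | 0.4702 |
| 5 | 0.4076 | 0.4193 |
| 6 | 0.3614 | 0.3835 |
| 7 | 0.3175 | 0.3586 |
| 8 | 0.2681 | 0.3432 |
| 9 | 0.2027 | 0.3387 |
| 10 | 0.1048 | 0.3487 |
| 11 | −0.0539 | |

For $p=1.679$, the sequence becomes negative. For $p=1.680$, we have $\delta_{10}>\delta_9>0$, and the identity

$$
\delta_{j+2}-\delta_{j+1}=p(\delta_{j+1}-\delta_j)+a_j^{-1}-a_{j+1}^{-1}
$$

shows that it increases from then on. By Lemma 3, $1.679\le p^*\le1.680$.

## VI. Conclusion

In this work, we studied decision-changing imitation of an arbitrary deterministic $\mathcal C^1$ expert whose trades are revealed as they occur. Only Case 3 of the boundary conditions admits a competitive rule. In that case, relative to the best deterministic decision with foresight, the optimal ratio of losses is $2$ for open-loop rules and $p^*\approx1.68$ with wealth feedback. Even with foresight, no admissible decision reduces a large benchmark loss by more than one quarter, to leading order.

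## Appendix: Proofs

We use Girsanov's theorem, Doob's inequalities, the Burkholder–Davis–Gundy inequality and the Dambis–Dubins–Schwarz time change in their standard forms [14]. If $\tilde{\mathbb Q}$ is equivalent to $\mathbb Q$, then (5) and Jensen's inequality give

$$
\mathcal L\ge\tilde{\mathbb E}\,y(T)-\tilde{\mathbb E}\ln\frac{d\tilde{\mathbb Q}}{d\mathbb Q} \tag{11}
$$

whenever both expectations are finite.

### A. Proof of Theorem 1

Let $h_0$ be the rule's response to $g\equiv0$.

*Case 1.* Let $g_\varepsilon$ vanish on $[0,T-\varepsilon]$ and increase to $g_\varepsilon(T)=1$. The decision $f(t)=t/T$ shows that $e^\ell\le\exp(\int_0^T\kappa^2dt)+1/T$. The response $h_\varepsilon$ equals $h_0$ at time $T-\varepsilon$ and exceeds it by $1$ at time $T$. By the Cauchy–Schwarz inequality,

$$
1\le2\varepsilon\,[D_{h_0}(T)+D_{h_\varepsilon}(T)].
$$

Since $\mathbb ED_{h_0}(T)<\infty$, we have $\mathbb ED_{h_\varepsilon}(T)\to\infty$ as $\varepsilon\to0$.

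*Cases 2 and 4.* Let $g_n$ vanish on $[0,n^{-3}]$, increase to $n$ by time $2n^{-3}$, and then stay constant. The decision $f\equiv n$ gives $\ell\le2\kappa(0)^2/n$. The response $h_n$ satisfies $h_n(0)=h_0(0)$.

Take $d\tilde{\mathbb Q}=e^{-B(T)-T/2}d\mathbb Q$, under which $B$ has drift $-1$. Its density with respect to $\mathbb P$ is square integrable. Since $\max|h_n|\le|h_0(0)|+\sqrt{TD(T)}$, we obtain $\tilde{\mathbb E}\max|h_n|\le C(1+e^{\mathcal L/2})$. If $\mathcal L<\infty$, (11) gives

$$
\mathcal L\ge\sqrt2\,\tilde{\mathbb E}\int_0^T\kappa(g_n-h_n)\,dt-\frac T2\ge cn-C'(1+e^{\mathcal L/2}),
$$

with $c>0$ and $C'$ independent of large $n$. Hence $\mathcal L\to\infty$. ∎

### B. Preliminaries for Case 3

By density, the infimum defining $\ell(t)$ is unchanged over $f\in H^1[0,t]$ with $f(0)=0$. There it is attained, by weak compactness. A minimizer satisfies

$$
V_f(t)\le\ell(t),\qquad D_f(t)\le e^{\ell(t)},\qquad V_f(t)+D_f(t)\le e^{\ell(t)}-1. \tag{12}
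$$

The function $\ell(\cdot)$ is nondecreasing, and $\ell(0)=0$. It is also continuous. Indeed, a minimizer has $|f(t)|\le\sqrt{Te^{\ell}}$, so extending it by a constant gives $\ell(t')\le\ell(t)+C_g(t'-t)$ for $t'>t$.

The gains that we use are constants, $e^V$, $e^Y$, and (9). For each, (4) and (7) form a stochastic equation whose coefficients are locally Lipschitz in the supremum norm of the past path. Since $h$ always moves toward $g$, we have $|h|\le\max|g|$. Thus $q$ is bounded and there is no explosion. A unique strong solution exists, its paths $h$ are $\mathcal C^1$, and uniqueness gives the real-time property. Also,

$$
D(t)=\int_0^tK\,dV. \tag{13}
$$

The estimates below show that $\mathbb ED(T)<\infty$, so the decisions are admissible.

**Lemma 1.** *Let $h$ solve (7) with $h(0)=0$. For $0\le s\le t$ and $f\in H^1[0,t]$ with $f(0)=0$, we have on every path*

$$
V(t)\le V_f(t)+\frac{D_f(t)}{K(0)}, \tag{14}
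$$

$$
V(t)-V(s)\le V_f(t)+\frac{2D_f(t)}{K(s)}+2\sqrt{\frac{V(s)D_f(t)}{K(s)}}. \tag{15}
$$

*In particular, if $K(s)\ge e^{\ell(t)}$, then*

$$
V(t)-V(s)\le\ell(t)+2+2\sqrt{V(s)}. \tag{16}
$$

*Proof.* Put $z=f-h$, $w=g-f$ and $k=\kappa\sqrt K$. Then $q=z+w$ and $(z^2)'=2z\dot f-2kqz$. Using $2qz=q^2+z^2-w^2$ and $2z\dot f\le kz^2+\dot f^2/k$, we get

$$
(z^2)'\le\dot f^2/k-kq^2+kw^2.
$$

Multiply by the nonincreasing function $\kappa/\sqrt K$ and integrate by parts over $[s,t]$. This gives

$$
V(t)-V(s)\le V_f(t)-V_f(s)+\frac{D_f(t)-D_f(s)}{K(s)}+\frac{\kappa(s)z(s)^2}{\sqrt{K(s)}}. \tag{17}
$$

Taking $s=0$ proves (14).

Next, $-2qz=-2q^2+2qw\le w^2/2$, so $(z^2)'\le2|z||\dot f|+kw^2/2$. Since $\kappa$ is nonincreasing and $K$ is nondecreasing,

$$
\kappa(s)z(s)^2\le2\Big(\sqrt{V(s)}+\sqrt{V_f(s)}\Big)\sqrt{D_f(s)}+\tfrac12\sqrt{K(s)}\,V_f(s).
$$

Divide by $\sqrt{K(s)}$, use $2\sqrt{V_fD_f/K}\le V_f/2+2D_f/K$, and substitute into (17). This proves (15). Finally, (16) follows from (12). ∎

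**Lemma 2.** *Let $\tau\le t$ be a stopping time, and suppose that $V(t)-V(\tau)\le\Delta$ almost surely for a constant $\Delta$. For $a\ge1$, under both $\mathbb P$ and $\mathbb Q$,*

$$
\mathbb E\Big[\exp\Big(\frac1a\max_{\tau\le s\le t}[y(s)-y(\tau)]\Big)\,\Big|\,\mathcal F_\tau\Big]\le4\exp\Big(\frac{\Delta}{a^2}+\lambda\sqrt{2T\Delta}\Big).
$$

*Proof.* Under either measure, the increment of $y$ is a continuous martingale $U$ with $\langle U\rangle\le2\Delta$, plus a drift of absolute value at most $\lambda\sqrt{2T\Delta}$. The exponential martingale gives $\mathbb E[e^{U(t)/a}\mid\mathcal F_\tau]\le e^{\Delta/a^2}$. Apply Doob's $L^2$ inequality to the submartingale $e^{U/(2a)}$. ∎

**Lemma 3.** *If $p>p^*$, then all $\delta_j$ are positive and $(p-1)a_N\delta_N\ge1$ for some $N$. If $1<p<p^*$, then $\delta_1,\dots,\delta_N>0\ge\delta_{N+1}$ for some $N$.*

*Proof.* The second statement follows from the definition of $p^*$. For the first, choose $p_0\in(1,p)$ with all $\delta_j(p_0)>0$. Induction in (8) gives $a_j(p)\ge a_j(p_0)$ and

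$$
\delta_j(p)-\delta_j(p_0)\ge(p-p_0)\,p_0^{\,j-2},\qquad j\ge2.
$$

Hence $\delta_j(p)$ is positive and tends to infinity. ∎

### C. Proof of Theorem 2

For $K=e^V$, (13) gives $e^{\mathcal L}=2e^{V(T)}-1$. Thus $\mathcal L\le2V(T)$ and $\mathcal L\le V(T)+\ln2$. By (12) and (14), $V(T)\le e^\ell-1$, so $\mathcal L\le2(e^\ell-1)$.

If $V(T)\le\ell+\ln(1+\ell)$, the other bound is immediate. Otherwise choose $s$ with $V(s)=\ell+\ln(1+\ell)\le2\ell$. A minimizer on $[0,T]$ has $D_f(T)/K(s)\le1/(1+\ell)$. By (15),

$$
V(T)\le2\ell+\ln(1+\ell)+2+2\sqrt2,
$$

and $2+2\sqrt2+\ln2<6$.

For $K=e^L$, (14) gives $V(T)\le V_f(T)+1-e^{V_f(T)-L}\le L$. Therefore $e^{\mathcal L}=e^{V(T)}+e^LV(T)\le e^L(1+L)$. ∎

### D. Proof of Theorem 3

In this proof, $C$ denotes constants depending only on $p$ and $\lambda\sqrt T$.

**Step 1: a pathwise bound on the risk.** We show that

$$
V(t)\le\frac p{p-1}\,\ell(t)+C\sqrt{1+\ell(t)}. \tag{18}
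$$

Since $K(0)=1$, (12) and (14) give $V(t)\le2$ whenever $\ell(t)\le1$.

If $\ell(t)>1$, choose $t=t_0>t_1>\dots>t_n$ with $\ell(t_i)=p^{-i}\ell(t)$, where $n$ is the first index with $\ell(t_n)\le1$. By (9), $K(t_{i+1})\ge e^{\ell(t_i)}$. So for $i<n$, (16) gives

$$
V(t_i)\le V(t_{i+1})+\ell(t_i)+2+2\sqrt{V(t_{i+1})}.
$$

It follows that $\sqrt{V(t_i)}\le\sqrt{V(t_{i+1})}+3\sqrt{\ell(t_i)}$. Summing a geometric series gives $\sqrt{V(t_i)}\le C\sqrt{\ell(t_i)}$ for $i<n$. Substituting back, we get $V(t_i)-V(t_{i+1})\le\ell(t_i)+C\sqrt{\ell(t_i)}$. A second summation proves (18).

**Step 2: fractional moments of the shortfall.** We show that for $1\le j\le N$ and all $t$, under both $\mathbb P$ and $\mathbb Q$,

$$
a_j\ln\mathbb E\,e^{Y(t)/a_j}\le p\,\delta_j\,\ell(t)+C\sqrt{1+\ell(t)}. \tag{19}
$$

For $j=N$, apply Lemma 2 with $\tau=0$ and (18). The resulting coefficient of $\ell(t)$ is $p/[(p-1)a_N]$, which is at most $p\delta_N$ by the choice of $N$.

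Suppose that (19) holds for $j+1$. Fix $t$, put $L=\ell(t)$, and let

$$
\tau=\inf\{s:K(s)\ge e^L\}\wedge t.
$$

By continuity, $\ln K(\tau)\le L$. By (16) and (18), $V(t)-V(\tau)\le L+C\sqrt{1+L}$. Since $Y(t)\le Y(\tau)+\max_{\tau\le s\le t}[y(s)-y(\tau)]$, Lemma 2 yields

$$
\mathbb E\,e^{Y(t)/a_j}\le\exp\big(L/a_j^2+C\sqrt{1+L}\big)\,\mathbb E\,e^{Y(\tau)/a_j}. \tag{20}
$$

Put $R(s)=[Y(s)-p\delta_{j+1}\ell(s)]/a_{j+1}$. From $a_{j+1}=a_j+\delta_{j+1}$ and (9),

$$
\frac{Y(\tau)}{a_j}=R(\tau)+\frac{\delta_{j+1}}{a_j}\cdot\frac{Y(\tau)+pa_j\ell(\tau)}{a_{j+1}}\le R(\tau)+\frac{\delta_{j+1}}{a_j}L. \tag{21}
$$

Divide $[0,t]$ into at most $L+1$ deterministic intervals $[s_{i-1},s_i]$, on each of which $\ell(\cdot)$ increases by at most $1$. On such an interval, $R(s)\le R(s_i)+p$. The induction hypothesis at the times $s_i$ gives

$$
\mathbb E\,e^{R(\tau)}\le e^p\sum_i\mathbb E\,e^{R(s_i)}\le e^{C\sqrt{1+L}}.
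$$

Combining this with (20) and (21), we obtain

$$
a_j\ln\mathbb E\,e^{Y(t)/a_j}\le\Big(\delta_{j+1}+\frac1{a_j}\Big)L+C\sqrt{1+L}.
$$

By (8), the coefficient of $L$ equals $p\delta_j$. This proves (19).

**Step 3: the loss.** Taking $j=1$ in (19) gives $\mathbb E_{\mathbb Q}e^{y(T)}\le e^{p\ell+C\sqrt{1+\ell}}$. For $1\le j<N$, (19) with index $j+1$ gives, under $\mathbb P$,

$$
\mathbb E\exp\frac{Y(T)+pa_j\ell}{a_{j+1}}\le\exp\Big(\frac{p(\delta_{j+1}+a_j)}{a_{j+1}}\ell+C\sqrt{1+\ell}\Big)=e^{p\ell+C\sqrt{1+\ell}}.
$$

Hence $\mathbb EK(T)\le e^{p\ell+C\sqrt{1+\ell}}$. By (13) and (18), $D(T)\le C(1+\ell)K(T)$. The theorem follows from (5). ∎

### E. Proof of Theorem 4

From here on, $M\to\infty$, and constants may depend on everything except $M$.

**Step 1: bursts.** Fix an interval $[t',t'']\subset\mathcal T$, a nonzero smooth function $\chi$ supported in its interior, and $c>0$. A *burst* of size $cM$ and frequency $\omega$ is

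$$
\gamma(t)=A\chi(t)\sin\omega t,\qquad\text{with $A$ chosen so that }\int_0^T\kappa^2\gamma^2dt=cM.
$$

If $\omega\to\infty$ with $M$, then $A=O(\sqrt M)$. Integration by parts shows that $\Gamma(s)=\int_0^s\kappa^2\gamma\,dt$ is $O(\sqrt M/\omega)$, uniformly in $s$. When $h(0)=0$,

$$
\int_0^s\kappa^2\gamma h\,dt=\int_0^s[\Gamma(s)-\Gamma(t)]\,\dot h(t)\,dt,
$$

and the last integrand vanishes for $t\ge t''$. Therefore

$$
\int_0^T\dot\gamma^2dt\le CM\omega^2,\qquad \sup_{s\in\mathcal T}\Big|\int_0^s\kappa^2\gamma h\,dt\Big|\le\frac{C\sqrt{MD_h(t'')}}{\omega}. \tag{22}
$$

**Step 2: the experts.** Suppose that a rule is $p$-competitive, with $p$ below the claimed threshold. We may assume $p>1$. Fix $p'$ strictly between $p$ and that threshold. An integer $N$ and numbers $c_0>c_1>\dots>c_N=1$, all independent of $M$, will be chosen below.

Put $t_j=T(N+1-j)/N$. For $1\le j\le N$, let $g_j$ be a burst on $[t_{j+1},t_j]$ of size $c_jM$ and frequency $\omega_j=e^{c_{j-1}M/2}$. Burst $N$ comes first in time, and burst $1$ comes last. Let $g^{(j)}=\sum_{i=j}^Ng_i$, with $g^{(N+1)}=0$.

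For the expert $g^{(j)}$, the decision $f=g^{(j+1)}$ has risk $c_jM$. By (22), its disparity is at most $CMe^{c_jM}$. So this expert has $\ell\le c_jM+O(\ln M)$.

Let $h$ be the response to $g=g^{(1)}$. It agrees with the response to $g^{(j)}$ on $[0,t_j]$. Hence (5) and (6) give

$$
\mathbb E\,D(t_j)\le e^{pc_jM+o(M)}\quad(1\le j\le N),\qquad \mathcal L\le pc_1M+o(M). \tag{23}
$$

In each part we show that $\mathcal L\ge p'c_1M-o(M)$, which contradicts (23).

**Step 3: open-loop rules.** Take $c_{j-1}=p'c_j$. Since $p'<2$, we have $p'/(p'-1)>p'$. We can therefore choose $N$ with $\sum_{j=1}^Nc_j\ge p'c_1$. By (22) and (23), $\int_0^T\kappa^2g_jh\,dt\to0$ for each $j$. Thus

$$
\mathcal L\ge V(T)\ge\int_0^T\kappa^2(g^2-2gh)\,dt\ge p'c_1M-o(1).
$$

This proves part 1.

**Step 4: the burst sizes for general rules.** Now $p'<p^*$. Compute (8) with parameter $p'$, and take $N$ with $\delta_1,\dots,\delta_N>0\ge\delta_{N+1}$. Starting from $c_N=1$, define for $j=N,\dots,1$

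$$
I_j=\sum_{i=j}^N\frac{c_i}{a_i^2},\qquad G_j=2\sum_{i=j}^N\frac{c_i}{a_i},\qquad c_{j-1}=p'c_j+I_j.
$$

Put $S_j=G_j-a_jI_j-p'\delta_jc_j$ and $G_{N+1}=I_{N+1}=0$. Separating the terms with $i=j$ and using (8), we get

$$
S_j=G_{j+1}-a_jI_{j+1}-\delta_{j+1}c_j.
$$

For $j=N$, this equals $-\delta_{N+1}\ge0$. For $j<N$, substituting $c_j=p'c_{j+1}+I_{j+1}$ shows that it equals $S_{j+1}$. Thus $S_1\ge0$, that is,

$$
G_1-I_1\ge p'c_1. \tag{24}
$$

**Step 5: an unfavorable market.** Define

$$
\varphi=\sqrt2\,\kappa\sum_{j=1}^N\frac{g_j}{a_j},\qquad H(t)=\frac12\int_0^t\varphi^2ds,\qquad Z(t)=\exp\Big(-\int_0^t\varphi\,dB-H(t)\Big).
$$

Then $H(t_j)=I_jM$. Let

$$
\tau=\inf\{t:\ln Z(t)\ge H(t)+M^{2/3}\}\wedge T,\qquad d\tilde{\mathbb Q}=Z(\tau)\,d\mathbb Q.
$$

The process $\tilde B(t)=B(t)+\int_0^{t\wedge\tau}\varphi\,ds$ is a $\tilde{\mathbb Q}$-Brownian motion, and

$$
\ln Z(\tau)=H(\tau)-\int_0^\tau\varphi\,d\tilde B.
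$$

The last integral has mean zero and variance at most $2I_1M$. Using Chebyshev's inequality for the second estimate, we obtain

$$
\tilde{\mathbb E}\ln Z(\tau)\le I_1M,\qquad \tilde{\mathbb Q}(\tau<T)\le2I_1M^{-1/3}. \tag{25}
$$

We next transfer (23) to $\tilde{\mathbb Q}$. The stopping rule gives $Z(t_j\wedge\tau)\le e^{I_jM+M^{2/3}}$, so

$$
\tilde{\mathbb E}\,\frac{D(t_j)}{\Xi(t_j)}=\mathbb E\big[Z(t_j\wedge\tau)D(t_j)\big]\le e^{(pc_j+I_j)M+o(M)}.
$$

Also, $\tilde{\mathbb E}\,\Xi(t_j)\le\exp(\lambda^2T+\lambda\int_0^T|\varphi|\,dt)=e^{O(\sqrt M)}$. Since $\omega_j^2=e^{(p'c_j+I_j)M}$, the Cauchy–Schwarz inequality gives

$$
\omega_j^{-1}\,\tilde{\mathbb E}\sqrt{D(t_j)}\le e^{-(p'-p)c_jM/2+o(M)}. \tag{26}
$$

The case $j=1$ implies $\tilde{\mathbb E}\sqrt{V(T)}<\infty$. Hence $\int\kappa q\,d\tilde B$ is a true $\tilde{\mathbb Q}$-martingale, and

$$
\tilde{\mathbb E}\,y(T)=\sum_{j=1}^N\frac2{a_j}\,\tilde{\mathbb E}\int_0^\tau\kappa^2g_j(g_j-h)\,dt\ge G_1M\,\tilde{\mathbb Q}(\tau=T)-o(1).
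$$

Here the terms containing $h$ tend to zero by (22) and (26). Finally, (11), (24) and (25) give

$$
\mathcal L\ge(G_1-I_1)M-o(M)\ge p'c_1M-o(M).
$$

This proves part 2. ∎

### F. Proof of Theorem 5

**The lower bound.** Assume that $L=\ell-\ln2>0$ and $\mathcal L<\infty$. Almost every path of $h$ is feasible in Problem 1, so $e^{V(T)}+D(T)\ge2e^L$. Thus, almost surely, $V(T)\ge L$ or $D(T)\ge e^L$.

Under $\mathbb Q$, write $y(t)=\beta(2V(t))$ for a Brownian motion $\beta$, enlarging the space if necessary. By the reflection principle, the event $\{\max_{u\le2L}\beta(u)\ge L\}$ has probability $2\bar\Phi(\sqrt{L/2})$. On this event, $Y(T)\ge L$ or $D(T)\ge e^L$. One of these two events therefore has $\mathbb Q$-probability at least $\bar\Phi(\sqrt{L/2})$.

If it is the first, Doob's maximal inequality for the submartingale $e^y$ gives

$$
\mathbb E_{\mathbb Q}e^{y(T)}\ge e^L\bar\Phi(\sqrt{L/2}).
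$$

If it is the second, note that $d\mathbb P/d\mathbb Q$ is increasing in $B(T)$. By the Neyman–Pearson lemma, among events of $\mathbb Q$-probability at least $\bar\Phi(u)$, the event $\{B(T)\le-u\sqrt T\}$ has the smallest $\mathbb P$-probability. That probability is $\bar\Phi(u+\lambda\sqrt T)$. Hence

$$
\mathbb ED(T)\ge e^L\bar\Phi(\sqrt{L/2}+\lambda\sqrt T).
$$

Either alternative proves (10). The first claim follows from $\ln\bar\Phi(u)\ge-u^2/2-\ln(1+u)-C$ for $u\ge0$. When $\ell\le\ln2$, it follows from $\mathcal L\ge0$.

**Sharpness.** In Case 3, let $g$ be one burst on $\mathcal T$, of size $M$ and frequency $e^{M/2}$. By (22), every deterministic decision $f$ has $D_f(T)\ge e^M/M$ or $V_f(T)\ge M-C$. Comparing also with $f=0$, we obtain $\ell=M+O(\ln M)$.

Use (7) with $K=e^Y$. Taking $f=0$ in (14) gives $V(T)\le M$. By (22), we can choose $d=CMe^M\ge\max\{1,\int_0^T\dot g^2dt\}$. Let $\tau=\inf\{t:K(t)\ge d\}\wedge T$. Taking $f=g$ in (15) gives $V(T)-V(\tau)\le2+2\sqrt M$.

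Apply Lemma 2 first after $\tau$ with $a=1$, and then on $[0,T]$ with $a=2$. Since $e^{Y(\tau)}\le d$, under both measures we have

$$
\mathbb E\,e^{Y(T)}\le e^{O(\sqrt M)}\,\mathbb E\,e^{Y(\tau)}\le e^{O(\sqrt M)}\sqrt d\;\mathbb E\,e^{Y(T)/2}\le e^{3M/4+O(\sqrt M)}.
$$

By (13), $D(T)\le Me^{Y(T)}$. Thus (5) gives $\mathcal L\le\frac34\ell+O(\sqrt\ell)$, which matches the lower bound. ∎
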